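# Asymptotic Gaussian optimality for entanglement-assisted bosonic multiple access with many senders, and a square-root law in the lossless case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the entanglement-assisted (EA) capacity region of the bosonic thermal-loss multiple-access channel when it is shared by many weakly coupled senders, each entangled only with the receiver. For photon budgets bounded above and away from zero, we prove that multimode Gaussian sources reach every point of the regularized region up to a total rate $O(\eta_{\max}^{1/8})$, where $\eta_{\max}$ is the largest coupling. The bound is uniform in the loss and the noise. For the lossless channel with equal couplings and a fixed budget of $N$ photons per sender, we then find the largest rate available to a fraction $p$ of the senders. As $p\to0$ it is $(\kappa+o(1))N\sqrt p$, with an explicit constant $\kappa\approx2.25$ nats. Two-mode squeezed vacuum of constant brightness gives only $O(p\ln(1/p))$. Synchronized bursts attain the square-root law, and to leading order they need no entanglement.

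## I. Introduction

Gaussian states make optical communication theory computable. For one sender and one receiver, the entanglement-assisted (EA) capacity is a single-letter mutual information [1]. On a thermal-loss channel, the two-mode squeezed vacuum (TMSV) maximizes it [2].

Less is known for a multiple-access channel (MAC). Following Winter's unassisted theorem [3], a regularized formula for the EA capacity region was proved for two senders in Ref. [4]. Shi, Hsieh, Guha, Zhang and Zhuang proved it for any number of senders [5]. For the bosonic MAC [6], the TMSV rate region was evaluated in Refs. [5,7], and covert rates were studied in Ref. [8]. Shi and Zhuang showed that the TMSV maximizes the total rate of all senders [9]. They left the remaining faces of the region open.

On those faces, some senders act as helpers who shape the noise seen by the others. A helper may use non-Gaussian states entangled over many channel uses, and non-Gaussian light at the second port of a beam splitter can have a large effect [10].

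The examples evaluated in Ref. [5] have two or three senders. We ask what the region looks like when the channel is crowded. Can non-Gaussian sources still matter, and how fast can one sender transmit if the whole crowd helps?

The quantum central limit theorem [11], a standard route to Gaussian extremality [12], does not settle this. In a capacity region, the block length tends to infinity before the number $s$ of senders does, and the sources may depend on $s$. For instance, if each sender emits pulses of about $s$ photons in a random fraction $1/s$ of the slots, the received field stays non-Gaussian.

In this work, we compare arbitrary sources with slightly brighter Gaussian ones. The error per channel use is independent of the block length. It follows that Gaussian sources approach the entire regularized region as the largest coupling tends to zero, for budgets bounded above and away from zero. For the symmetric lossless channel, the comparison also gives the capacity of a small group of senders to leading order, including the constant. In that case the TMSV region falls short by an unbounded factor.

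The proof uses Stam's heat-flow method [13] in its quantum form [14,15]. Koenig suggested applying that method to the EA MAC [16]. We use the ordered inner products that Beigi and Mehrabi applied to quantum convolution [17], and an integral formula for relative entropy due to Lesniewski and Ruskai [18]. Appendix A adapts these tools.

The main step is Lemma 7, an approximate reversal of Stam's inequality in the spirit of Barron's central limit theorem [19]. It holds uniformly in the number of modes. It plays a different role from the entropy power and photon-number inequalities [14,15,20], because the rate of a group is a difference of conditional entropies and needs matching bounds in both directions.

## II. Results

Rates are in nats, and $g(x)=(x+1)\ln(x+1)-x\ln x$. A scalar added to a matrix multiplies the identity.

### A. EA capacity region for many senders

#### 1. Channel and rate regions

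The bosonic thermal-loss MAC has output
$$
a_B=\sum_{k=0}^s\sqrt{w_k}\,a_k,\qquad w_0=1-\tau,\qquad w_k=\tau\eta_k\quad(1\le k\le s).
$$
Here $0<\tau\le1$, $\eta_k>0$ and $\sum_k\eta_k=1$. The environment mode $a_0$ is thermal with mean photon number $N_B/(1-\tau)$. The lossless channel has $\tau=1$ and $N_B=0$.

A *source* of length $\ell$ is a product of pure states $\phi=\bigotimes_k\phi_{A_kA_k'}$. Sender $k$ holds the $\ell$ modes $A_k$, and the receiver holds the idler $A_k'$. The source is *admissible* if each $A_k$ has at most $\ell N_k$ photons on average. It is *Gaussian* if each marginal on $A_k$ is Gaussian. For a set $J$ of senders, put
$$
I_\phi(J)=I(A'_J;B|A'_{J^c})=S(B|A'_{J^c})-S(B|A').
$$
The rate region of $\phi$ consists of the nonnegative vectors $R$ satisfying
$$
R(J):=\sum_{k\in J}R_k\le I_\phi(J)/\ell\qquad\text{for all }J. \tag{1}
$$

As in Refs. [5,9], we take the EA capacity region $\mathcal C_{\rm E}$ to be the closure of the union of these regions over all $\ell$ and all admissible sources. Time sharing is included through tensor products. Restricting the union to Gaussian sources defines $\mathcal C_{\rm G}\subseteq\mathcal C_{\rm E}$.

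Removing the mean of a source preserves $I_\phi$ and does not increase its energy. We therefore assume zero means.

#### 2. Gaussian rate regions

Let $r=(q_1,p_1,\dots,q_\ell,p_\ell)$ and $[r_a,r_b]=\sigma_{ab}$. The matrix $\sigma$ is Hermitian and traceless, with $\sigma^2=1$. A covariance matrix obeys $\Gamma\pm\sigma/2\ge0$. With at most $N$ photons per mode, $\operatorname{Tr}\Gamma\le\ell(2N+1)$.

Throughout, $\lambda\in(0,1)$ and $\mu=1-\lambda$. To a covariance matrix $\Gamma$ we attach the family
$$
U_\lambda=\Gamma+(\tfrac12-\lambda)\sigma .
$$
For any family $H_\lambda$ of positive definite $2\ell\times2\ell$ matrices, define
$$
H^\sharp_\lambda=\lambda\mu\,\sigma H_\mu^{-1}\sigma,\qquad 
\Phi(H)=\ell+\frac12\int_0^1\ln\det H_\lambda\,d\lambda .
$$
The map $\sharp$ is an order-reversing involution. Since $\int_0^1\ln(\lambda\mu)\,d\lambda=-2$, it satisfies $\Phi(H^\sharp)=-\Phi(H)$. We often omit the index $\lambda$, and we write $U_k$ for the family attached to input $k$.

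**Proposition 1.** *For a Gaussian source,*
$$
I_\phi(J)=\frac12\int_0^1\ln\det\Big(1+W^{-1}\sum_{k\in J}P_k\Big)d\lambda, \tag{2}
$$
*where $W=w_0U_0+\sum_{k\ge1}w_kU_k^\sharp$ and $P_k=w_k(U_k-U_k^\sharp)\ge0$.*

The proof is in Appendix B. Equation (2) has the form of a classical Gaussian MAC with frequency-dependent signal and noise [21], with $\lambda$ as the frequency.

A useful special case involves the increasing concave function
$$
\psi(t)=\frac12\int_0^1\ln\Big(1+\frac t{\lambda\mu}\Big)d\lambda=g(n),\qquad n(n+1)=t .
$$
The second equality follows from $\lambda\mu+t=(n+\lambda)(n+\mu)$. Suppose the channel is lossless and every sender uses a TMSV of brightness $b$. Then $U$ has eigenvalues $b+\lambda$ and $b+\mu$, and Eq. (2) becomes
$$
I_\phi(J)=2\psi\big(p\,b(b+1)\big),\qquad p=\sum_{k\in J}\eta_k. \tag{3}
$$

#### 3. Capacity theorem

Let $\eta_{\max}=\max_k\eta_k$, $\bar N=\sum_k\eta_kN_k$ and $N_{\min}=\min_kN_k$.

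**Theorem 2 (Asymptotic Gaussian optimality).** *Assume $N_{\min}>0$. For every $R\in\mathcal C_{\rm E}$ there is $R'\in\mathcal C_{\rm G}$ with*
$$
\sum_{k=1}^s|R_k-R_k'|\le4\sqrt{\frac{(2\bar N+1)\,g(\bar N)}{N_{\min}}}\;\eta_{\max}^{1/8}.
$$

The error is summed over all senders and does not depend on $\tau$ or $N_B$. In a fixed symmetric channel, the total rate is independent of $s$, while the error is $O(s^{-1/8})$.

Theorem 2 follows from a comparison that holds for every source. Both results are proved in Appendix C.

**Theorem 3 (Gaussian comparison).** *Let $K$ be a nonempty set of senders, and put*
$$
\xi=\frac{\max_{k\in K}\eta_k}{\sum_{k\in K}\eta_k},\qquad 
N_K=\frac{\sum_{k\in K}\eta_kN_k}{\sum_{k\in K}\eta_k}.
$$
*Let $\phi$ be an admissible source of length $\ell$ with covariances $\Gamma_k$, and let $h>0$. Let $G$ be the Gaussian source with covariances $\Gamma_k+2h$ for $k\in K$ and $\Gamma_k$ otherwise. Then, for every $J$ with $J^c\subseteq K$,*
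$$
I_\phi(J)\le I_G(J)+\ell\,\frac{(2N_K+1)\,\xi^{1/4}}{h}. \tag{4}
$$

Theorem 2 uses small $h$. The next result uses large $h$, with the extra photons given only to the helpers.

### B. Capacity of a small group in the lossless channel

#### 1. Square-root law

Let $C_J=\max\{R(J):R\in\mathcal C_{\rm E}\}$, and define
$$
\kappa=\max_{t>0}\frac{2\psi(t)}{\sqrt t}=\max_{n>0}\frac{2g(n)}{\sqrt{n(n+1)}}\approx2.250 .
$$
Let $t_*\approx0.42$ be a maximizer of the first expression.

**Theorem 4 (Square-root law).** *Consider the lossless channel with $\eta_k=1/s$ and $N_k=N>0$. There is a constant $c_N$, depending only on $N$, with the following property. For every $s$ and every nonempty $J$ with $p=|J|/s\le\min\{1/2,\ t_*/(4N^2)\}$,*
$$
\kappa N\sqrt p\ \le\ C_J\ \le\ \kappa N\sqrt p+c_N\,p^{5/8}\ln(1/p).
$$
*Moreover, the group can reach the rate $\kappa N\sqrt p-c_N\,p\ln(1/p)$ without entanglement.*

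The proof is in Appendix D. In particular, the capacity of a single sender is
$$
(\kappa+o(1))\,N/\sqrt s .
$$
By Eq. (3), a TMSV of constant brightness gives that sender only $(2+o(1))N(N+1)(\ln s)/s$. The individual outer bound of Ref. [5] is $2g(N)$ for every $s$. Thus neither bound has the correct order.

#### 2. Protocol designs

Both of our protocols have all senders transmit together, in a fraction of the slots of order $\sqrt p$. Equation (3) shows why this helps. Brightness increases the signal of the group and also reduces the noise from the helpers, so it enters quadratically.

In the first protocol, everyone uses a bright TMSV in the active slots. In the second, the helpers send squeezed vacuum, and the group modulates coherent states along the quiet quadrature. The use of a squeezed helper goes back to Refs. [6,22]. Theorem 4 shows that neither pairwise entanglement nor non-Gaussian light improves on this protocol at leading order.

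The bursts also respect a photon constraint imposed on each mode separately. If all senders pass their blocks through the same Fourier interferometer, every mode has the same mean photon number. The interferometer commutes with the channel, so the rates are unchanged.

## III. Discussion

With many weakly coupled senders and budgets in a fixed positive range, the whole EA capacity region reduces asymptotically to an optimization over covariance matrices. In the symmetric lossless channel, we solved this optimization to leading order for small groups.

The region $\mathcal C_{\rm G}$ still contains a union over block lengths, and we have not found a single-letter formula for it. The exponent $1/8$ is not optimized, so Theorem 2 is numerically informative only for very large networks. Our converse in Theorem 4 also needs many independent helpers. It would be interesting to know whether one helper controlling all the other ports can exceed $\kappa$ with non-Gaussian light.

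## Appendix A: Details of formalism

### 1. Estimation matrices

Let $\rho$ be a state of $AM$, where $A$ consists of $\ell$ modes of finite energy and $S(M)<\infty$. Let $D(x)$ be the displacement $r\mapsto r+x$ on $A$. Write
$$
\rho^x=D(x)\rho D(x)^\dagger,\qquad \rho[t]=\mathbb E\,\rho^x\quad\text{with }x\sim\mathcal N(0,t\,1_{2\ell}).
$$
Define
$$
\|Y\|_\lambda^2=\lambda\operatorname{Tr}\rho YY^\dagger+\mu\operatorname{Tr}\rho Y^\dagger Y,
$$
and complete the bounded operators in this Hilbert seminorm. Spectral truncation shows that the quadratures belong to the completion.

For bounded $Y$, the function $x\mapsto\operatorname{Tr}\rho^xY$ has a bounded continuous gradient, because each $r_a\rho^{1/2}$ is Hilbert–Schmidt. The gradient at zero is
$$
\gamma(Y)=\sigma\langle[r,Y]\rangle\in\mathbb C^{2\ell}.
$$
By Cauchy–Schwarz, $\gamma$ extends continuously to the completion. We have $\gamma(c\cdot r)=c$, and $\gamma(O)=0$ for operators $O$ on $M$.

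Define Hermitian matrices $V_\lambda(A|M)$ and $X_\lambda(\rho)$ by
$$
c^\dagger V_\lambda c=\inf_{O\text{ on }M}\|c\cdot r-O\|_\lambda^2,\qquad 
c^\dagger X_\lambda c=\inf_{\gamma(Y)=c}\|Y\|_\lambda^2 .
$$
In these infima, $O$ and $Y$ may be taken bounded, and $c\cdot r-O$ and $Y$ may be taken to have mean zero. Both matrices are concave, hence continuous, in $\lambda$. For trivial $M$ we have $V=U$.

The matrix $X$ is an inverse Fisher information:
$$
d^\dagger X_\lambda^{-1}d=\sup_Y\big\{2\operatorname{Re}d^\dagger\gamma(Y)-\|Y\|_\lambda^2\big\}. \tag{A1}
$$
Taking adjoints shows that $X_\mu$ is the complex conjugate of $X_\lambda$.

**Lemma 5.**

(a) $X(\rho_{AM})\le V(A|M)\le U$.

(b) *If $AMF$ is pure, then $V(A|M)=X(\rho_{AF})^\sharp$.*

(c) *If $AM$ is pure and its marginal on $A$ is Gaussian, then $V(A|M)=U^\sharp$.*

(d) *The matrix $Z(u)=X(\rho[u])-u$ is nondecreasing in $u\ge0$, and $0\le Z(u)\le U$.*

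**Proof.** (a) Take $Y=c\cdot r-O$ for the first inequality, and a constant $O$ for the second.

(b) Write the pure state as $\Psi=\sum_i\sqrt{p_i}|i\rangle_{AF}|i\rangle_M$, and complete the basis of $AF$ with vectors having $p_i=0$. Put $L=c\cdot r$. Compressing $O$ to the support of $\rho_M$ does not increase the error. With $o_{ij}=\langle j|O|i\rangle$,
$$
\|L-O\|_\lambda^2=\sum_{i,j}\Big(\lambda\big|L_{ij}\sqrt{p_i}-o_{ij}\sqrt{p_j}\big|^2+\mu\big|L_{ij}\sqrt{p_j}-o_{ij}\sqrt{p_i}\big|^2\Big).
$$
Here and below, sums run over pairs with $p_i+p_j>0$. Minimizing each term gives
$$
c^\dagger V_\lambda c=\lambda\mu\sum_{i,j}\frac{(p_i-p_j)^2}{\mu p_i+\lambda p_j}|L_{ij}|^2 . \tag{A2}
$$
The minimizer vanishes when $p_ip_j=0$, as the compression requires. Finite matrices approach the infimum because $\sum(p_i+p_j)|L_{ij}|^2<\infty$.

For $Y$ on $AF$,
$$
(\sigma c)^\dagger\gamma(Y)=\langle[L^\dagger,Y]\rangle=\sum_{i,j}(p_j-p_i)\overline{L_{ij}}Y_{ij},\qquad
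\|Y\|_\mu^2=\sum_{i,j}(\mu p_i+\lambda p_j)|Y_{ij}|^2 .
$$
By Eq. (A1), the sum in Eq. (A2) equals $c^\dagger\sigma X_\mu^{-1}\sigma c$.

(c) Parts (a) and (b) give $V\ge U^\sharp$. Both sides transform by the same congruence under symplectic maps. By Williamson's theorem, it therefore suffices to prove the reverse inequality for a product of TMSV states.

For a signal $a$ of brightness $n$ with idler $a'$, put
$$
e=a-\frac{\sqrt{n(n+1)}}{n+\mu}\,a'^\dagger,\qquad 
f=a^\dagger-\frac{\sqrt{n(n+1)}}{n+\lambda}\,a' .
$$
Then $\|e\|_\lambda^2=\lambda\mu/(n+\mu)$ and $\|f\|_\lambda^2=\lambda\mu/(n+\lambda)$. These errors are orthogonal to each other and to the errors of the other modes. Their Gram matrix is $U^\sharp$ in the basis $a,a^\dagger$.

(d) Let $Y$ be bounded, with gradient $c$ in $\rho[u+\delta]$. Put $Y^x=D(x)^\dagger YD(x)$ and $Y'=\mathbb EY^x$, where $x\sim\mathcal N(0,\delta)$. Then $Y'$ has gradient $c$ in $\rho[u]$. Moreover,
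$$
\|Y\|^2_{\rho[u+\delta]}=\|Y'\|^2_{\rho[u]}+\mathbb E\|Y^x-Y'\|^2_{\rho[u]}\ge\|Y'\|^2_{\rho[u]}+\delta|c|^2 .
$$
Indeed, the expectation is at least the variance of $\operatorname{Tr}\rho[u]Y^x$. By Gaussian integration by parts, the projection of this function onto linear functions is $c\cdot x$.

Thus $Z$ is nondecreasing. Clearly $Z(0)\ge0$, and part (a) gives $X(\rho[u])\le U+u$. ∎

By parts (a) and (b), $V$ and $X$ lie between $U^\sharp$ and $U$. Their eigenvalues are therefore bounded above, and bounded below by a constant times $\lambda\mu$. This makes all the logarithmic integrals below finite.

### 2. Entropy along the heat flow

**Lemma 6.** *Let $\Phi(H)$ be finite. Suppose that, for a nonnegative integrable function $e$ and all $t\ge0$,*
$$
\frac12\int_0^1\operatorname{Tr}X(\rho[t])^{-1}d\lambda\ge\frac12\int_0^1\operatorname{Tr}(H+t)^{-1}d\lambda-e(t).
$$
*Then $S(A|M)\le\Phi(H)+\int_0^\infty e(t)\,dt$. In particular,*
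$$
S(A|M)\le\Phi\big(V(A|M)\big). \tag{A3}
$$

**Proof.** For states $\alpha=\sum p_i|\alpha_i\rangle\langle\alpha_i|$ and $\beta=\sum q_j|\beta_j\rangle\langle\beta_j|$, Taylor's formula for $x\ln x$ expresses the relative entropy as
$$
S(\alpha\|\beta)=\int_0^1\mu\,Q_\lambda\,d\lambda,\qquad 
Q_\lambda=\sum_{i,j}\frac{(p_i-q_j)^2|\langle\alpha_i|\beta_j\rangle|^2}{\lambda p_i+\mu q_j}.
$$
Completing squares shows that, for bounded $Y$,
$$
Q_\lambda\ge2\operatorname{Re}\operatorname{Tr}(\alpha-\beta)Y-\lambda\operatorname{Tr}\alpha YY^\dagger-\mu\operatorname{Tr}\beta Y^\dagger Y. \tag{A4}
$$

Let $f(t)=S(\rho[t])$, which is finite, and let $z$ be a standard Gaussian vector. Then
$$
f(t+\delta)-f(t)=\mathbb E\,S\big(\rho[t]^{\sqrt\delta z}\,\big\|\,\rho[t+\delta]\big)\ge0 .
$$
Insert $Y=\sqrt\delta\sum_az_aY_a$ in Eq. (A4), with each $Y_a$ bounded. Gaussian integration by parts and dominated convergence give
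$$
\liminf_{\delta\downarrow0}\frac{\mathbb EQ_\lambda}\delta\ge\sum_a\big(2\operatorname{Re}\gamma_a(Y_a)-\|Y_a\|_\lambda^2\big),
$$
where the right side is evaluated in $\rho[t]$. By Eq. (A1), its supremum is $\operatorname{Tr}X_\lambda(\rho[t])^{-1}$. This trace is symmetric under $\lambda\leftrightarrow\mu$. Fatou's lemma therefore gives
$$
f'(t)\ge\frac12\int_0^1\operatorname{Tr}X(\rho[t])^{-1}d\lambda
$$
for almost every $t$.

Since $f$ is monotone, $f(T)-f(0)\ge\int_0^Tf'$. Let $N$ be the mean photon number per mode of $A$. Then $S(A|M)_{\rho[T]}\le\ell g(N+T)$, and hence
$$
S(A|M)\le\ell g(N+T)-\ell\ln T+\frac12\int_0^1\ln\det H\,d\lambda+\int_0^\infty e(t)\,dt .
$$
As $T\to\infty$, $g(N+T)-\ln T\to1$, which proves the first claim.

Finally, the noise adds $t$ to the Gram matrix of any mean-zero errors $r_a-O_a$. So Lemma 5(a) gives $X(\rho[t])\le V(A|M)+t$, and Eq. (A3) follows. ∎

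## Appendix B: Analysis of the combined mode

### 1. A reverse Stam inequality

Let $\rho=\bigotimes_{k=0}^s\rho_k$ be a product of states on $A_kF_k$, each of the kind considered in Appendix A. Regard it as a state of $BE$. Here $r_B=\sum_k\sqrt{w_k}\,r_k$, and $E$ contains the other output ports and all the $F_k$. The notation $\rho[t]$ and $X(\rho[t])$ now refers to displacements of $B$.

Let $K$ be a set of inputs, possibly empty, and let $u>0$. We distinguish two kinds of input.

- For $k\in K$, assume that $F_k$ is trivial and that $\rho_k=\omega_k[u]$. Put $X_k=X(\rho_k)=u+Z_k(u)$, where $Z_k$ is the function of Lemma 5(d) for $\omega_k$.
- For $k\notin K$, put $X_k=V(A_k|F_k)$.

Define
$$
H=\Big(\sum_kw_kX_k^{-1}\Big)^{-1},\qquad\text{so that}\qquad H^\sharp=\sum_kw_kX_k^\sharp .
$$
Also put $\epsilon_t=t^2u^{-2}\sum_{k\in K}w_k^2$ and, for $k\in K$,
$$
\Delta_k(t)=(1+\epsilon_t)Z_k(u+tw_k)-Z_k(u)\ge0 .
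$$

**Lemma 7.** *For every $t\ge0$ and every $\lambda$,*
$$
\operatorname{Tr}X(\rho[t])^{-1}\ge\operatorname{Tr}(H+t)^{-1}-u^{-2}\sum_{k\in K}w_k\operatorname{Tr}\Delta_k(t). \tag{B1}
$$

**Proof.** Displacing $B$ by $\theta$ displaces $A_k$ by $\sqrt{w_k}\,\theta$. Thus
$$
\rho[t]=\mathbb E\bigotimes_k\rho_k^{\sqrt{w_k}\theta},\qquad \theta\sim\mathcal N(0,t).
$$
Fix vectors $c_k$. We use the test operator $Y=\sum_k\sqrt{w_k}\,Y_k$, where $Y_k$ acts on input $k$ and has gradient $c_k$. Then $\gamma(Y)=\bar c:=\sum_kw_kc_k$.

Let $m_k(\theta)$ be the mean of $Y_k$ given $\theta$. The state given $\theta$ is a product, so
$$
\|Y\|^2=\sum_kw_k\big(\|Y_k\|^2-\mathbb E|m_k|^2\big)+\mathbb E\Big|\sum_k\sqrt{w_k}\,m_k\Big|^2, \tag{B2}
$$
with all norms taken in $\rho[t]$. We choose each $Y_k$ arbitrarily close to the relevant infimum and omit the vanishing slack.

*Inputs outside $K$.* Take $Y_k=c_k\cdot r_k-O_k$, where $O_k$ is an optimal estimator on $F_k$ for the state $\rho_k$. Then $m_k=\sqrt{w_k}\,c_k\cdot\theta$, and the bracket in Eq. (B2) equals $c_k^\dagger X_kc_k$.

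*Inputs in $K$.* The marginal of $\rho[t]$ is $\omega_k[u_k]$, where $u_k=u+tw_k$. In this marginal, choose $Y_k$ bounded, with mean zero and gradient $c_k$, such that
$$
\|Y_k\|^2=u_k|c_k|^2+\zeta_k,\qquad \zeta_k:=c_k^\dagger Z_k(u_k)c_k .
$$
Let $y_k(x)=\operatorname{Tr}\omega_k^xY_k$, with $x\sim\mathcal N(0,u_k)$. Its Hermite expansion has constant term zero and linear term $c_k\cdot x$. Since $\mathbb E|y_k|^2\le\|Y_k\|^2$, the terms of degree at least two have total squared $L^2$ norm at most $\zeta_k$.

Now $m_k(\theta)=\mathbb E[y_k(x)|\theta]$, where $x$ is the sum of $\sqrt{w_k}\,\theta$ and independent noise of variance $u$. By Mehler's formula [23], this conditional expectation preserves Hermite degree and multiplies the norm of the degree-$j$ part by $(tw_k/u_k)^{j/2}$. Hence
$$
m_k=\sqrt{w_k}\,c_k\cdot\theta+n_k,\qquad \|n_k\|_{L^2}\le\frac{tw_k}{u}\sqrt{\zeta_k},
$$
where $n_k$ is orthogonal to all affine functions of $\theta$.

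In particular $\mathbb E|m_k|^2\ge tw_k|c_k|^2$, so the bracket in Eq. (B2) is at most $u|c_k|^2+\zeta_k$. By the triangle and Cauchy–Schwarz inequalities, the last term of Eq. (B2) is at most $t|\bar c|^2+\epsilon_t\sum_{k\in K}w_k\zeta_k$. Altogether,
$$
\|Y\|^2\le\sum_kw_kc_k^\dagger X_kc_k+t|\bar c|^2+\sum_{k\in K}w_kc_k^\dagger\Delta_k(t)c_k .
$$

*Choice of gradients.* Given $d$, take $c_k=X_k^{-1}H(H+t)^{-1}d$. Then $\bar c=(H+t)^{-1}d$, and the first two terms above sum to $d^\dagger(H+t)^{-1}d$. Equation (A1) gives
$$
d^\dagger X(\rho[t])^{-1}d\ge d^\dagger(H+t)^{-1}d-\sum_{k\in K}w_kc_k^\dagger\Delta_k(t)c_k .
$$
For $k\in K$ we have $X_k\ge u$, so the map $d\mapsto c_k$ has norm at most $1/u$. Summing over an orthonormal basis of vectors $d$ proves Eq. (B1). ∎

### 2. Proof of Proposition 1

For any source, adding the estimators of the independent inputs gives
$$
V(B|A'_{J^c})\le w_0U_0+\sum_{k\in J}w_kU_k+\sum_{k\in J^c}w_kV(A_k|A_k'). \tag{B3}
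$$
For a Gaussian source, Lemma 5(c) identifies the right side as $W_J:=W+\sum_{k\in J}P_k$. Equation (A3) then gives $S(B|A'_{J^c})\le\Phi(W_J)$.

For the reverse inequality, apply Lemma 7 with $K=\varnothing$. Let $F_k$ purify input $k$ when $k\in J\cup\{0\}$, and let $F_k$ be trivial otherwise. By Lemma 5(c), $H^\sharp=W_J$. The state of $BEA'_{J^c}$ is pure, so Lemma 6 gives
$$
S(B|A'_{J^c})=-S(B|E)\ge-\Phi(H)=\Phi(W_J).
$$
Thus $S(B|A'_{J^c})=\Phi(W_J)$. Subtracting the case $J=\varnothing$ gives Eq. (2). Finally, $P_k\ge0$ by Lemma 5(a) and (c). ∎

## Appendix C: Proofs of Theorems 2 and 3

### 1. Proof of Theorem 3

Let $\omega_k$ be the marginal of $\phi$ on $A_k$, and let $U_k$ be attached to its covariance. For $u\in[h,2h]$, define a source $\phi^u$ by replacing $\omega_k$ with $\omega_k[u]$ for each $k\in K$ and giving the purification to the receiver. Let $F_0$ purify the environment, and let all other $F_k$ be trivial. Then $BEA'$ is pure.

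**Step 1: purified noise cannot decrease $I(J)$.** We add the noise to one sender $k$ at a time. A displacement of $A_k$ becomes a product of displacements of $B$ and $E$.

If $k\in J$, write
$$
I(J)=S(B|A'_{J^c})+S(B|E).
$$
Both terms are concave in the state and invariant under these displacements. Neither can decrease.

If $k\notin J$, independence of the idlers and purity give
$$
I(J)=I(A'_J;BA'_{J^c})=2S(A'_J)-I(A'_J;E).
$$
The noise acts on $A'_JE$ as a channel on $E$, so data processing applies.

It follows that $I_\phi(J)\le I_{\phi^u}(J)$.

**Step 2: a bound on $S(B|E)$ for $\phi^u$.** Put
$$
w=\sum_{k\in K}w_k,\qquad Q=\sum_{k\in K}w_k\operatorname{Tr}U_k\le w\ell(2N_K+1),\qquad T=\frac{h}{w\,\xi^{1/4}} .
$$
For $t\le T$, use Lemma 7 with the set $K$. For $t>T$, use it on the same state with the empty set. This second bound has no error term, but $H$ is replaced by the matrix $H'\ge H$ obtained from $X_k=u+U_k$ for $k\in K$. Lemma 6 gives
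$$
S(B|E)\le\Phi(H)+\mathcal E(u), \tag{C1}
$$
where
$$
\mathcal E(u)=\frac12\int_0^1\left[\frac1{h^2}\int_0^T\sum_{k\in K}w_k\operatorname{Tr}\Delta_k(t)\,dt+\ln\frac{\det(H'+T)}{\det(H+T)}\right]d\lambda .
$$

To bound the logarithm, let $H_0\le H$ be the matrix obtained from $X_k=u$ for $k\in K$. Then $H_0\le u/w$. Each of $H_0$, $H$ and $H'$ has the variational form
$$
c^\dagger Hc=\min\Big\{\sum_kw_kc_k^\dagger X_kc_k:\ \sum_kw_kc_k=c\Big\}.
$$
The minimizer for $H_0$ has $c_k=H_0c/u$ for $k\in K$. Using it as a trial point for $H'$ gives
$$
H'\le H_0+u^{-2}H_0\Big(\sum_{k\in K}w_kU_k\Big)H_0 .
$$
Therefore $\operatorname{Tr}(H'-H)\le Q/w^2$, and the logarithm is at most $Q/(w^2T)$.

We bound the remaining term on average over $u$. For $k\in K$ we have $w_k\le w\xi$, so $\epsilon_t\le t^2w^2\xi/h^2$. Since $0\le Z_k\le U_k$, every $a\ge0$ satisfies
$$
\frac1h\int_h^{2h}\operatorname{Tr}\big[Z_k(u+a)-Z_k(u)\big]du\le\frac1h\int_{2h}^{2h+a}\operatorname{Tr}Z_k(u)\,du\le\frac ah\operatorname{Tr}U_k .
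$$
Taking $a=tw_k$ and applying Tonelli's theorem yields
$$
\begin{aligned}
\frac1h\int_h^{2h}\mathcal E(u)\,du
&\le\frac Q2\left(\frac{T^3w^2\xi}{3h^4}+\frac{T^2w\xi}{2h^3}+\frac1{w^2T}\right)\\
&=\frac{Q}{2wh}\left(\frac{\xi^{1/4}}3+\frac{\xi^{1/2}}2+\xi^{1/4}\right)
\le\ell\,\frac{(2N_K+1)\xi^{1/4}}h .
\end{aligned} \tag{C2}
$$

**Step 3: comparison with a Gaussian source.** Let $U_k'$ be attached to the covariance of input $k$ in $\phi^u$. Put
$$
\widetilde W=H^\sharp=w_0U_0+\sum_{k\ge1}w_kX_k^\sharp,\qquad 
\widetilde P=\sum_{k\in J}w_k(U_k'-X_k^\sharp).
$$
For $k\in J^c\subseteq K$, Lemma 5(b) gives $V(A_k|A_k')=X_k^\sharp$. Equations (A3) and (B3) then imply $S(B|A'_{J^c})\le\Phi(\widetilde W+\widetilde P)$. Adding Eq. (C1), and using $\Phi(H)=-\Phi(\widetilde W)$, we find
$$
I_{\phi^u}(J)\le\frac12\int_0^1\ln\det\big(1+\widetilde W^{-1}\widetilde P\big)d\lambda+\mathcal E(u).
$$

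By Lemma 5, $(U_k')^\sharp\le X_k^\sharp\le U_k'$ for every sender. Replacing $X_k^\sharp$ with $(U_k')^\sharp$ decreases $\widetilde W$ and increases $\widetilde P\ge0$. The determinant therefore cannot decrease.

By Proposition 1, the resulting integral is $I(J)$ for the Gaussian source with the covariances of $\phi^u$. Since $u\le2h$, Step 1 bounds this by $I_G(J)$. Hence
$$
I_\phi(J)\le I_G(J)+\mathcal E(u)\qquad\text{for all }u\in[h,2h].
$$
Averaging over $u$ and using Eq. (C2) proves Eq. (4). ∎

### 2. Proof of Theorem 2

By compactness, it suffices to treat a vector $R$ satisfying Eq. (1) for some admissible source. The field after the combiner and before the loss has at most $\ell\bar N$ photons. Data processing therefore gives $\sum_kR_k\le2g(\bar N)$.

Apply Theorem 3 with $K$ equal to the set of all senders. Put $f(J)=I_G(J)/\ell$ and $\delta=(2\bar N+1)\eta_{\max}^{1/4}/h$. Then $R(J)\le f(J)+\delta$ for every $J$.

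By Eq. (2), $f$ is nondecreasing and submodular, so the usual polymatroid argument applies [24]. Choose a coordinatewise maximal vector $R''$ with $0\le R''\le R$ and $R''(J)\le f(J)$ for all $J$. Submodularity implies that the union $J_0$ of all tight sets is tight. Maximality gives $R_k''=R_k$ outside $J_0$. Thus
$$
\sum_k(R_k-R_k'')=R(J_0)-f(J_0)\le\delta .
$$

The source $G$ uses at most $N_k+2h$ photons per mode. Use it for a fraction $q=N_{\min}/(N_{\min}+2h)$ of the time, and send vacuum otherwise. This restores the photon constraints, so $R'=qR''\in\mathcal C_{\rm G}$. Consequently,
$$
\sum_k|R_k-R_k'|\le\frac{(2\bar N+1)\eta_{\max}^{1/4}}h+\frac{4h\,g(\bar N)}{N_{\min}} .
$$
Minimizing over $h$ proves the theorem. ∎

## Appendix D: Proof of Theorem 4

Implied constants in this appendix depend only on $N$. We use $\psi(t)\le g(t)$, which is $O(t\ln(1/t))$ as $t\to0$.

### 1. Inner bounds

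Let every sender use a TMSV of brightness $b=\sqrt{t_*/p}$ in the same fraction $N/b\le1$ of the slots, and send vacuum otherwise. The resulting rate region is a polymatroid, so its constraint on $R(J)$ is attained. Equation (3) gives
$$
C_J\ge\frac Nb\,2\psi(pb^2)=\kappa N\sqrt p .
$$

For the unentangled protocol, put $b=\sqrt{t_*/(4p(1-p))}$ and again use a fraction $N/b\le1$ of the slots. In an active slot:

- Each helper sends squeezed vacuum with $b$ photons. Its quadrature variances are $1/(4v)$ and $v$, where $v=b+\frac12+\sqrt{b(b+1)}\ge2b$.
- Each sender in $J$ sends a coherent state. Its first quadrature is modulated by a Gaussian variable of variance $2b$, which costs $b$ photons.

Given the modulation, the output covariance is
$$
\operatorname{diag}\Big(\frac{1-p}{4v}+\frac p2,\ (1-p)v+\frac p2\Big).
$$
Its determinant is $\frac14+p(1-p)b$. Averaging over the modulation adds $2pb$ to the first entry. This increases the determinant by at least $4p(1-p)b^2=t_*$.

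A one-mode Gaussian state with covariance $\Gamma$ has entropy $\psi(\det\Gamma-\frac14)$. The group can achieve the Holevo information of this ensemble as its total rate [3,6]. That rate is at least
$$
\frac Nb\Big[\psi(t_*)-\psi\big(p(1-p)b\big)\Big]=\kappa N\sqrt p-O\big(p\ln(1/p)\big).
$$

### 2. Outer bound

Fix an admissible source of length $\ell$, and put $p'=p/(1-p)$. Apply Theorem 3 with $K=J^c$. Then $\xi=1/(s-|J|)\le p'$.

Let $\Gamma_J$ and $\Gamma_K$ be the average covariances of the two groups in the original source. For the comparison source $G$, the inequality $U\le\Gamma+\frac12$ and operator convexity of the inverse give
$$
\sum_{k\in J}P_k\le p\,\mathsf A,\qquad W\ge(1-p)\lambda\mu\,\mathsf B^{-1},
$$
where $\mathsf A=\Gamma_J+\frac12$ and $\mathsf B=\sigma(\Gamma_K+2h+\frac12)\sigma$. By Proposition 1,
$$
I_G(J)\le\Theta(\mathsf A,\mathsf B):=\frac12\int_0^1\ln\det\Big(1+\frac{p'\mathsf A\mathsf B}{\lambda\mu}\Big)d\lambda
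=\operatorname{Tr}\psi\big(p'\mathsf A^{1/2}\mathsf B\mathsf A^{1/2}\big).
$$
On positive semidefinite matrices, $\Theta$ is nondecreasing and subadditive in each argument. Subadditivity follows from $\det(1+L+L')\le\det(1+L)\det(1+L')$ for $L,L'\ge0$.

We next separate the bright part of each covariance matrix. Any $\Gamma$ with at most $N$ photons per mode satisfies
$$
\operatorname{Tr}(\Gamma-1)_+\le\operatorname{Tr}\Gamma-\ell\le2\ell N. \tag{D1}
$$
To see this, note that $\Gamma\pm\sigma/2\ge0$ implies $\Gamma\ge\frac14\sigma\Gamma^{-1}\sigma$. Hence the $j$th largest eigenvalue $x$ and the $j$th smallest eigenvalue $y$ obey $xy\ge\frac14$. This implies $(x-1)_++(y-1)_+\le x+y-1$. Summing over the $\ell$ pairs gives Eq. (D1).

It follows that $\mathsf A\le\mathsf A_++\frac32$ and $\mathsf B\le\mathsf B_++2h+\frac32$, where $\mathsf A_+,\mathsf B_+\ge0$ each have trace at most $2\ell N$. Therefore
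$$
\Theta(\mathsf A,\mathsf B)\le\Theta(\mathsf A_+,\mathsf B_+)+\Theta(\tfrac32,\mathsf B_+)+\Theta(\mathsf A,2h+\tfrac32).
$$
For the first term, use $\psi(t)\le\frac\kappa2\sqrt t$ and Cauchy–Schwarz:
$$
\Theta(\mathsf A_+,\mathsf B_+)\le\frac\kappa2\sqrt{p'}\,\big\|\mathsf A_+^{1/2}\mathsf B_+^{1/2}\big\|_1\le\kappa\ell N\sqrt{p'} .
$$
For the other two terms, use concavity of $\psi$ and $\operatorname{Tr}\mathsf A\le2\ell(N+1)$. Equation (4) now gives a bound that is independent of the source and of $\ell$:
$$
C_J\le\kappa N\sqrt{p'}+2\psi\big(\tfrac32p'N\big)+2\psi\big(p'(2h+\tfrac32)(N+1)\big)+\frac{(2N+1)\,p'^{1/4}}h .
$$
Take $h=p^{-3/8}$. The last three terms are $O(p^{5/8}\ln(1/p))$, and $\sqrt{p'}=\sqrt p+O(p^{3/2})$. This proves the outer bound. ∎

## References

[1] C. H. Bennett, P. W. Shor, J. A. Smolin and A. V. Thapliyal, IEEE Trans. Inf. Theory **48**, 2637 (2002).

[2] A. S. Holevo and R. F. Werner, Phys. Rev. A **63**, 032312 (2001).

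[3] A. Winter, IEEE Trans. Inf. Theory **47**, 3059 (2001).

[4] M.-H. Hsieh, I. Devetak and A. Winter, IEEE Trans. Inf. Theory **54**, 3078 (2008).

[5] H. Shi, M.-H. Hsieh, S. Guha, Z. Zhang and Q. Zhuang, *Entanglement-assisted capacity regions and protocol designs for quantum multiple-access channels*, arXiv:2101.12173.

[6] B. J. Yen and J. H. Shapiro, *Multiple-access bosonic communications*, arXiv:quant-ph/0506171.

[7] S. C. Xu and M. M. Wilde, *Sequential, successive, and simultaneous decoders for entanglement-assisted classical communication*, arXiv:1107.1347.

[8] Y.-C. Shen and M. R. Bloch, *Entanglement-assisted bosonic MAC: achievable rates and covert communication*, arXiv:2601.21869.

[9] H. Shi and Q. Zhuang, *Computable limits of optical multiple-access communications*, arXiv:2110.01681.

[10] L. Lami, M. B. Plenio, V. Giovannetti and A. S. Holevo, Phys. Rev. Lett. **125**, 110504 (2020).

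[11] C. D. Cushen and R. L. Hudson, J. Appl. Probab. **8**, 454 (1971).

[12] M. M. Wolf, G. Giedke and J. I. Cirac, Phys. Rev. Lett. **96**, 080502 (2006).

[13] A. J. Stam, Inf. Control **2**, 101 (1959).

[14] R. Koenig and G. Smith, *The entropy power inequality for quantum systems*, arXiv:1205.3409.

[15] G. De Palma and D. Trevisan, *The conditional entropy power inequality for bosonic quantum systems*, arXiv:1706.00440.

[16] R. Koenig, *The conditional entropy power inequality for Gaussian quantum states*, arXiv:1304.7031.

[17] S. Beigi and H. Mehrabi, *Monotonicity of the von Neumann entropy under quantum convolution*, arXiv:2504.02206.

[18] A. Lesniewski and M. B. Ruskai, J. Math. Phys. **40**, 5702 (1999).

[19] A. R. Barron, Ann. Probab. **14**, 336 (1986).

[20] OpenAI, *The entropy photon-number inequality*, preprint (2026), github.com/openai/math.

[21] R. S. Cheng and S. Verdú, IEEE Trans. Inf. Theory **39**, 773 (1993).

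[22] L. Czekaj, J. K. Korbicz, R. W. Chhajlany and P. Horodecki, *Quantum superadditivity in linear optics networks: sending bits via multiple access Gaussian channels*, arXiv:0904.4870.

[23] S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, 1997), Chap. 4.

[24] J. Edmonds, in *Combinatorial Structures and Their Applications* (Gordon and Breach, 1970), p. 69.
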